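\documentclass[aps,pra]{revtex4}
\usepackage{amsmath,amsthm,amsfonts}

\newcommand{\Tr}{\mathrm{Tr}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\rhohat}{\hat{\rho}}
\newcommand{\rhoMLE}{\hat{\rho}_{\mathrm{MLE}}}
\newcommand{\dd}{\mathrm{d}}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}

\begin{document}

\title{Sharp thresholds and optimal error bars for quantum tomography}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\textbf{Likelihood ratio (LR) confidence regions give rigorous error bars for quantum tomography, whatever measurement was made on the $N$ copies of the state. The price of this generality is a threshold that grows with $N$. In this article I determine that price, and show how to avoid it. In dimension $d$, the smallest threshold valid for all measurements is asymptotically $(d^2-1)\log N$ plus an explicit constant. For adaptive single-copy measurements it is $(d^2-2)\log N+\log\log N+O(1)$. Letting the threshold vary with the distance from the maximum likelihood estimate gives \emph{graded LR regions}. These remain valid for every measurement. For a suitable measurement, their radius in infidelity at confidence $1-\epsilon$ is $O((d^2+\log(1/\epsilon))/N)$, which is optimal among all measurements and all region estimators.}

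A tomographic experiment is a POVM $\{E_D\}$ on $N$ copies of an unknown state $\rho$ of dimension $d\geq2$. The copies may be measured independently, adaptively, or collectively. The data $D$ define a likelihood $\cL(\sigma)=\Tr(E_D\sigma^{\otimes N})$, a maximizer $\rhoMLE$, and the statistic
$$\lambda(\sigma)=2\log\left[\cL(\rhoMLE)/\cL(\sigma)\right].$$
Blume-Kohout \cite{BK} proposed reporting the \emph{LR region}, which consists of the states with $\lambda(\sigma)<\lambda_\alpha$. The threshold $\lambda_\alpha$ must be large enough that the region has \emph{confidence} $\alpha=1-\epsilon\in(0,1)$, meaning that it contains $\rho$ with probability at least $\alpha$ for every $\rho$. His coverage guarantee (Lemma 1 of Ref.~\cite{BK}) is that every measurement obeys
\begin{equation}
F(\lambda|\rho)\equiv\Pr\left[\lambda(\rho)\geq\lambda\,|\,\rho\right]\leq N^{d^2-1}e^{-\lambda/2}. \label{eq:BK}
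\end{equation}
This certifies the threshold $2(d^2-1)\log N+2\log(1/\epsilon)$, and leaves open how much of it is necessary. The question matters because the $\log N$ carries over into the squared radius of the region. The regions of Christandl and Renner \cite{CR}, which also allow any measurement, carry the same logarithm. Ref.~\cite{BK} argues that LR regions are nearly optimal in the worst case, but that argument is explicitly heuristic.

The logarithm arises because $\rho$ must compete against polynomially many distinguishable states. Most of them are far from $\rho$. Losing to a \emph{nearby} competitor is therefore much stronger evidence against $\rho$ than losing to a distant one, and the following construction takes advantage of this.

\begin{definition}\label{def:graded}
Let $|\cdot|$ be the Hilbert--Schmidt norm, $h(\rho,\sigma)=|\sqrt\rho-\sqrt\sigma|$, and $m=d^2+1$. With $S_N$ given by Eq.~\ref{eq:S} below, let
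$$W(h)=\min\left\{2S_N,\ m\left[4e\left(1+\frac{2Nh^2}{m}\right)\right]^{m/2}\right\}.$$
The \textbf{graded LR region} is the set of states $\sigma$ such that $\lambda(\sigma)<2\log\left[W(h(\sigma,\rhoMLE))/\epsilon\right]$.
\end{definition}

Testing membership requires only the likelihood, the maximum likelihood estimate, and one distance. I will prove that:
\begin{enumerate}
\item graded regions have confidence $\alpha$ for every measurement (Theorem \ref{thm:cover});
\item they are small whenever the measurement admits an accurate point estimator, and they attain the optimal size up to a universal constant (Theorem \ref{thm:size} and Corollary \ref{cor:opt});
\item the best possible prefactor in Eq.~\ref{eq:BK} lies between $S_N-2$ and $S_N$, for every $N$ and $d$, where $S_N\sim c_dN^{(d^2-1)/2}$ (Theorem \ref{thm:exact}); and
\item adaptive measurements need a smaller threshold, but one that still diverges, so that the $\chi^2$ threshold has worst-case coverage tending to zero (Theorem \ref{thm:adaptive}).
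\end{enumerate}

Each of the next four sections takes up one question. Why can graded regions be trusted? How small are they? What is the best constant threshold? And what changes if the copies are measured one at a time? Earlier work, and the ideas borrowed from it, are reviewed in the closing discussion. Throughout, $k=d^2-1$, logarithms are natural, and $C_d$ denotes a constant that depends only on $d$. For continuous outcomes, $E_D$ is a density and sums over $D$ are integrals.

\section{Confidence regions for arbitrary measurements}

Every coverage bound below comes from one observation. For any nonnegative function $q$ of the data and any $T>0$,
\begin{equation}
\Pr\left[q(D)\geq T\cL(\rho)\,|\,\rho\right]\leq\frac1T\sum_Dq(D), \label{eq:markov}
\end{equation}
since each dataset in this event has probability $\cL(\rho)\leq q(D)/T$. So we look for functions $q$ with small sum that dominate the likelihood. We need a global one and a local one.

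The global one comes from Schur--Weyl duality \cite{FH}. We have $(\mathbb{C}^d)^{\otimes N}=\bigoplus_\nu\mathcal{U}_\nu\otimes\mathcal{P}_\nu$ and $\sigma^{\otimes N}=\bigoplus_\nu\pi_\nu(\sigma)\otimes I$. Here $\nu=(\nu_1\geq\dots\geq\nu_d\geq0)$ runs over partitions of $N$, and $\pi_\nu$ is the irreducible polynomial representation with highest weight $\nu$. The dimensions of $\mathcal{U}_\nu$ and $\mathcal{P}_\nu$ are
$$u_\nu=\prod_{i<j}\frac{\nu_i-\nu_j+j-i}{j-i},\qquad f_\nu=\binom{N}{\nu}\prod_{i<j}\frac{\nu_i-\nu_j+j-i}{\nu_i+j-i},$$
where $\binom N\nu$ is the multinomial coefficient. Define
\begin{equation}
M_\nu=\prod_{i:\,\nu_i>0}(\nu_i/N)^{\nu_i},\qquad S_N=\sum_\nu u_\nu f_\nu M_\nu. \label{eq:S}
\end{equation}
Let $X_N$ act as $M_\nu$ times the identity on block $\nu$, so that $\Tr X_N=S_N$. Let $X'_N$ be the same operator with the blocks having $\nu_d>0$ set to zero, and put $X'_0=1$.

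\begin{lemma}\label{lem:global}
Every state satisfies $\sigma^{\otimes N}\leq X_N$, and every singular state satisfies $\sigma^{\otimes N}\leq X'_N$. Moreover $\Tr X'_N\leq C_d(N+1)^{(k-1)/2}$, and as $N\to\infty$,
\begin{equation}
\frac{S_N}{N^{k/2}}\to c_d=\frac{(2\pi)^{-(d-1)/2}}{\prod_{j=1}^{d-1}j!}\int\prod_{i<j}\frac{(p_i-p_j)^2}{p_i}\ \frac{\dd p_2\cdots\dd p_d}{\sqrt{p_1\cdots p_d}}, \label{eq:cd}
\end{equation}
where the integral is over probability vectors with $p_1\geq\dots\geq p_d$.
\end{lemma}

\begin{proof}
Let $\sigma$ have eigenvalues $p_1\geq\dots\geq p_d$. Every weight of $\pi_\nu$ is $\nu$ minus a sum of positive roots, so the largest eigenvalue of $\pi_\nu(\sigma)$ is $\prod_ip_i^{\nu_i}$. This is at most $M_\nu$, and it vanishes if $p_d=0<\nu_d$. The two operator inequalities follow.

Stirling's formula and $\nu_1\geq N/d$ give $\binom N\nu M_\nu\leq C_d\prod_{i\geq2}(\nu_i+1)^{-1/2}$. Since $f_\nu\leq\binom N\nu$ and each factor of $u_\nu$ is at most $N+1$,
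\begin{equation}
u_\nu f_\nu M_\nu\leq C_d(N+1)^{d(d-1)/2}\prod_{i\geq2}(\nu_i+1)^{-1/2}. \label{eq:term}
\end{equation}
Summing over one row length $\nu_i$ contributes a factor of at most $2\sqrt{N+1}$. In $\Tr X'_N$ there are $d-2$ such sums, giving the exponent $d(d-1)/2+(d-2)/2=(k-1)/2$.

If $\nu/N$ tends to a strictly positive vector $p$, then $\binom N\nu M_\nu\sim(2\pi N)^{-(d-1)/2}(p_1\cdots p_d)^{-1/2}$. So $S_N/N^{k/2}$ is the integral of a step function of $(p_2,\dots,p_d)$, of mesh $1/N$, that converges almost everywhere to the integrand of Eq.~\ref{eq:cd} with its prefactor. By Eq.~\ref{eq:term}, it is dominated by the integrable function $C_d(p_2\cdots p_d)^{-1/2}$.
\end{proof}

The local bound says that no measurement can produce a likelihood with arbitrarily narrow peaks. For a nonzero complex $d\times d$ matrix $Z$, let $\tau_Z$ be the state $ZZ^\dagger/|Z|^2$. Let $\dd Z$ be Lebesgue measure on $\mathbb{C}^{d\times d}$.

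\begin{lemma}\label{lem:local}
For every measurement, dataset and state $\sigma$,
$$\cL(\sigma)\leq\left(\frac{2N}{\pi}\right)^{d^2}\int\cL(\tau_Z)\,e^{-N|Z-\sqrt\sigma|^2}\,\dd Z.$$
\end{lemma}

\begin{proof}
Put $H=\sqrt\sigma$ and $G(Z)=E_D^{1/2}Z^{\otimes N}\exp\left(-N\,\Tr[H(Z-H)]\right)$. This is an entire matrix-valued function of at most exponential growth. Hence $G(H)$ is the mean of $G(Z)$ under the Gaussian probability density $(2N/\pi)^{d^2}e^{-2N|Z-H|^2}$. By Jensen's inequality, $\cL(\sigma)=|G(H)|^2$ is at most the mean of $|G(Z)|^2$. Since $|H|=1$,
$$|Z|^{2N}\leq e^{N(|Z|^2-1)}=\exp\left(2N\,\mathrm{Re}\,\Tr[H(Z-H)]+N|Z-H|^2\right).$$
So $|G(Z)|^2\leq\cL(\tau_Z)e^{N|Z-H|^2}$, which gives the claim.
\end{proof}

\begin{theorem}\label{thm:cover}
For every measurement on $N$ copies and every true state $\rho$, the graded LR region contains $\rho$ with probability at least $\alpha$.
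\end{theorem}

\begin{proof}
Write $Z=Z_1+iZ_2$ with $Z_1$ and $Z_2$ Hermitian. Take any state $\sigma$, and let $h=h(\rho,\sigma)$. Because $\sqrt\sigma$ is Hermitian, the Cauchy--Schwarz inequality gives, for every $b>0$,
$$|Z-\sqrt\sigma|^2+\frac{h^2}{b}\geq\frac{|Z_1-\sqrt\rho|^2}{1+b}+|Z_2|^2\equiv\Phi_b(Z).$$
The integral of $e^{-N\Phi_b}$ is $(\pi/N)^{d^2}(1+b)^{d^2/2}$. Let $q_b(D)$ be the average of $\cL(\tau_Z)$ under the probability density proportional to $e^{-N\Phi_b}$. It does not depend on $\sigma$, and $\sum_Dq_b(D)=1$. Lemma \ref{lem:local} now gives
$$\cL(\sigma)\leq2^{d^2}(1+b)^{d^2/2}e^{Nh^2/b}\,q_b(D).$$
Let $\bar q$ be the average of $q_b$ under the probability density $\frac12(1+b)^{-3/2}$ on $b>0$. Keeping only $b>b_0=2Nh^2/m$, we find
$$\bar q(D)\geq\frac{\cL(\sigma)}{2^{d^2}e^{m/2}}\int_{b_0}^\infty\frac{\dd b}{2(1+b)^{m/2+1}}=\frac{2\cL(\sigma)}{m\,[4e(1+b_0)]^{m/2}}.$$
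Set $q(D)=\frac12\bar q(D)+\Tr(E_DX_N)/(2S_N)$, which sums to 1. By the last display and Lemma \ref{lem:global}, $\cL(\sigma)\leq W(h(\rho,\sigma))\,q(D)$ for all $\sigma$ at once, including $\sigma=\rhoMLE$. If the region misses $\rho$, then $q(D)\geq\cL(\rho)/\epsilon$. By Eq.~\ref{eq:markov}, that has probability at most $\epsilon$.
\end{proof}

\section{Optimality}

An uninformative measurement must produce large regions, so a bound on size has to refer to the quality of the measurement. I will express that quality through a point estimator. Only its existence is needed, since it plays no part in building the region.

Recall the purified distance $\Delta(\rho,\sigma)=(1-\|\sqrt\rho\sqrt\sigma\|_1^2)^{1/2}$, whose square is the infidelity. It is a metric, it dominates the trace distance, and it does not increase under partial trace. Let $\delta$ be any metric on states with $\delta\leq\Delta$. Given the true state $\rho$, let $B\geq1$ satisfy
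$$h(\rho,\sigma)\leq B\,\delta(\rho,\sigma)\quad\text{for all }\sigma.$$
Two choices are useful.
\begin{enumerate}
\item For $\delta=\Delta$ we may always take $B=\sqrt2$. Indeed, H\"older's inequality gives $\|\sqrt\rho\sqrt\sigma\|_1^2\leq|\rho^{1/4}\sigma^{1/4}|^2=1-h^2/2$.
\item For the trace distance we may take $B=2/\sqrt{p}$, if $\rho$ has smallest eigenvalue $p>0$. Indeed, between eigenvectors of $\rho$ and $\sigma$ with eigenvalues $x$ and $y$, the matrix element of $\sqrt\rho-\sqrt\sigma$ is that of $\rho-\sigma$ divided by $\sqrt x+\sqrt y$.
\end{enumerate}

\begin{theorem}\label{thm:size}
Suppose that the measurement admits a state-valued estimator $\rhohat$ such that, for some $0<n\leq N$ and some $K$,
\begin{equation}
\E\left[e^{n\,\delta(\rhohat,\tau)^2}\,\big|\,\tau\right]\leq e^K\quad\text{for every state }\tau. \label{eq:accurate}
\end{equation}
Let $0<\gamma<1$. With probability at least $1-\gamma$, every state $\sigma$ in the graded LR region satisfies
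$$\delta(\sigma,\rho)^2<R^2\equiv\frac{64}{n}\left[K+3d^2\log\frac{64B^2N}{n}+\log\frac{1}{\epsilon\gamma}\right].$$
\end{theorem}

\begin{proof}
Put $\kappa=64B^2N/n\geq64$. By Markov's inequality, $\delta(\rhohat,\rho)>R/2$ has probability at most $e^{K-nR^2/4}$. Call a dataset \emph{bad} if $\delta(\rhohat,\rho)\leq R/2$ but the region contains some $\sigma'$ with $\delta(\sigma',\rho)\geq R$.

Fix a bad dataset. Let $\sigma$ be whichever of $\sigma'$ and $\rhoMLE$ is farther from $\rho$ in the metric $\delta$, and let $r=\delta(\sigma,\rho)\geq R$. Then
\begin{equation}
\epsilon\,\cL(\rho)\leq W(2Br)\,\cL(\sigma). \label{eq:bad}
\end{equation}
If $\sigma=\rhoMLE$, this holds because $W\geq1$. If $\sigma=\sigma'$, it follows from Definition \ref{def:graded}, because $h(\sigma',\rhoMLE)\leq2Br$ and $W$ is nondecreasing. We bound the two factors on the right in turn.

For the first, $1+8NB^2r^2/m\leq4\kappa\,e^{nr^2/(32m)}$ and $16e\leq\kappa$, so
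\begin{equation}
W(2Br)\leq m\,\kappa^m e^{nr^2/64}. \label{eq:Wbound}
\end{equation}

For the second, take any $Z\neq0$ and put
$$u=|Z-\sqrt\sigma|,\qquad w=|Z-\sqrt\rho|,\qquad y=\delta(\rhohat,\tau_Z).$$
Viewed as vectors, $\sqrt\sigma$ and $Z/|Z|$ purify $\sigma$ and $\tau_Z$. Their purified distance is the Euclidean distance from $\sqrt\sigma$ to the line $\mathbb{C}Z$, so $\delta(\sigma,\tau_Z)\leq u$. The triangle inequality gives $r\leq u+y+r/2$, hence $r^2\leq8(u^2+y^2)$. It also gives $w\leq u+Br$, hence $w^2\leq2B^2(u^2+r^2)$. Therefore
$$u^2+y^2\geq\frac{u^2}{2}+\frac{r^2}{16}\geq\frac{r^2}{32}+\frac{w^2}{64B^2}.$$
Multiplying by $n\leq N$ shows that $Nu^2\geq nr^2/32+Nw^2/\kappa-ny^2$. By Lemma \ref{lem:local},
\begin{equation}
\cL(\sigma)\leq e^{-nr^2/32}J(D),\qquad J(D)=\left(\frac{2N}{\pi}\right)^{d^2}\int\cL(\tau_Z)\,e^{ny^2-Nw^2/\kappa}\,\dd Z. \label{eq:J}
\end{equation}
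The function $J$ does not depend on $\sigma$, and Eq.~\ref{eq:accurate} gives $\sum_DJ(D)\leq e^K(2\kappa)^{d^2}$.

By Eqs.~\ref{eq:bad}--\ref{eq:J}, each bad dataset has probability $\cL(\rho)\leq\epsilon^{-1}m\kappa^me^{-nR^2/64}J(D)$. So the conclusion fails with probability at most
$$\epsilon^{-1}\left[1+m\kappa^m(2\kappa)^{d^2}\right]e^{K-nR^2/64}\leq\epsilon^{-1}\kappa^{3d^2}e^{K-nR^2/64}=\gamma,$$
where we used $m2^m\leq4^m\leq\kappa^{d^2-1}$.
\end{proof}

The logarithm now involves only the ratio $N/n$. For example, suppose that a fixed, finite, informationally complete POVM is repeated on every copy. Use linear inversion, followed by projection onto the set of states. Hoeffding's inequality gives Eq.~\ref{eq:accurate} in trace distance, with $n$ proportional to $N$ and $K$ constant. So at every full-rank state, the graded region has radius $O(N^{-1/2})$. A collective measurement achieves this at all states, with the optimal dependence on $d$.

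\begin{corollary}\label{cor:opt}
(a) For every $N$ and $d$ there is a measurement with the following property. For every $\rho$, with probability at least $1-2\epsilon$, the graded LR region contains $\rho$ and all of its elements satisfy
$$\Delta(\sigma,\rho)^2\leq\frac{256}{N}\left[9d^2+\log\frac1\epsilon\right].$$
(b) Let $\epsilon\leq1/64$ and $R\leq1/8$. Suppose that some measurement and some region estimator, for every $\rho$ and with probability at least $1-2\epsilon$, give a region that contains $\rho$ and lies within purified distance $R$ of it. Then $R^2\geq c\,[d^2+\log(1/\epsilon)]/N$ for a universal constant $c>0$.
\end{corollary}

\begin{proof}
(a) We use the measurement of Ref.~\cite{PSTW}. There is a channel that maps $\tau^{\otimes N}$ to the average of $|\phi\rangle\langle\phi|^{\otimes N}$ over uniformly random purifications $\phi\in\mathbb{C}^d\otimes\mathbb{C}^d$ of $\tau$, for every $\tau$ (Ref.~\cite{TWZ}; Theorem 1.1 of Ref.~\cite{PSTW}). Follow it with Hayashi's POVM $\binom{N+k}{k}|\psi\rangle\langle\psi|^{\otimes N}\dd\psi$ on the symmetric subspace \cite{Hayashi98}, and let $\rhohat$ be the marginal of $\psi$. Then $\Delta(\rhohat,\tau)^2\leq z\equiv1-|\langle\psi|\phi\rangle|^2$, and $z$ has density proportional to $z^{k-1}(1-z)^N$. Hence
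$$\E\,e^{Nz/2}\leq\E\,(1-z)^{-N/2}=\prod_{j=1}^k\frac{N+j}{N/2+j}\leq2^k.$$
Apply Theorem \ref{thm:cover}, and Theorem \ref{thm:size} with $\delta=\Delta$, $B^2=2$, $n=N/2$, $K=k\log2$ and $\gamma=\epsilon$.

(b) This follows from known limits on point estimation. Any element of the region estimates $\rho$ to within trace distance $R$, with probability at least $31/32$. That task requires $N=\Omega(d^2/R^2)$ copies \cite{Haah}. The region also distinguishes two pure states at purified distance $3R$ with error at most $2\epsilon$. Helstrom's bound then gives $(1-9R^2)^N\leq8\epsilon\leq\sqrt\epsilon$, so $N=\Omega(\log(1/\epsilon)/R^2)$.
\end{proof}

\section{The threshold}

Could a sharper version of Eq.~\ref{eq:BK} have achieved the same thing with a constant threshold? To settle this, let $F^*(\lambda)$ be the supremum of $F(\lambda|\rho)$ over all states and all measurements. Let $\lambda^*_\alpha$ be the infimum of those $\lambda$ for which $F^*(\lambda)\leq\epsilon$.

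\begin{theorem}\label{thm:exact}
For all $N\geq1$, $d\geq2$ and $\lambda\geq0$,
$$\min\left\{1,(S_N-2)e^{-\lambda/2}\right\}\leq F^*(\lambda)\leq\min\left\{1,S_Ne^{-\lambda/2}\right\}.$$
In particular, as $N\to\infty$ with $d$ fixed, $\lambda_\alpha^*=(d^2-1)\log N+2\log(c_d/\epsilon)+o(1)$, uniformly in $\alpha$.
\end{theorem}

\begin{proof}
Put $T=e^{\lambda/2}$. For the upper bound, use Eq.~\ref{eq:markov} with $q(D)=\Tr(E_DX_N)$, which is at least $\cL(\rhoMLE)$ by Lemma \ref{lem:global}.

For the lower bound, we start from a finite version of Keyl's measurement \cite{Keyl}. Let $\Pi_\nu$ project onto the highest weight vector of $\mathcal{U}_\nu$. By Schur's lemma, the Haar average of $\pi_\nu(U)\Pi_\nu\pi_\nu(U)^\dagger$ is $I/u_\nu$. By Carath\'eodory's theorem, a finite convex combination has the same value. This gives a POVM with finitely many outcomes $D=(\nu,U)$,
$$E_D=w_D\,\pi_\nu(U)\Pi_\nu\pi_\nu(U)^\dagger\otimes I,\qquad\sum_Uw_{(\nu,U)}=u_\nu.$$
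For the states $\sigma_D=U\,\mathrm{diag}(\nu/N)\,U^\dagger$ we have $\Tr(E_D\sigma_D^{\otimes N})=w_Df_\nu M_\nu$. These numbers sum to $S_N$.

Now fix a pure state $\rho$. Let $P=\rho^{\otimes N}$ and $P^\perp=I-P$, and define
$$a_D=\Tr(P^\perp E_DP^\perp\sigma_D^{\otimes N}),\qquad a=\sum_Da_D.$$
The projector $P$ lies in the symmetric block $\nu=(N,0,\dots,0)$, so $a_D=w_Df_\nu M_\nu$ in every other block. In the symmetric block, $f_\nu M_\nu=1$, the state $\sigma_D$ is pure, and $E_D=w_D\sigma_D^{\otimes N}$. There,
$$a_D=w_D\left[1-\Tr(P\sigma_D^{\otimes N})\right]^2\geq w_D-2\,\Tr(PE_D).$$
Since $\sum_D\Tr(PE_D)=1$, we conclude that $a\geq S_N-2$.

Finally, let $\beta_D=a_D/\max\{a,T\}$, and consider the effects
$$\tilde E_D=P^\perp E_DP^\perp+\beta_DP.$$
Together with one extra effect $(1-\sum_D\beta_D)P$, they form a POVM. For this POVM, outcome $D$ has $\cL(\rho)=\beta_D$, while $\cL(\sigma_D)\geq a_D\geq T\beta_D$. So $\lambda(\rho)\geq\lambda$ with probability at least $\sum_D\beta_D=\min\{1,a/T\}$.
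\end{proof}

For a qubit, $c_2=(4-\pi)/\sqrt{2\pi}$, so $S_N\sim0.34\,N^{3/2}$ replaces $N^3$. The examples in Ref.~\cite{BK} use $N=60$ qubits and 90\% confidence. There $S_N\approx185$, and the best universal threshold lies between 15.0 and 15.1. Equation \ref{eq:BK} gives 29.2.

Theorem \ref{thm:exact} also shows that no universally valid constant threshold can match Corollary \ref{cor:opt}. Fix $d$ and $\alpha$. Any such threshold exceeds $\log N$ for large $N$. Take the measurement of Corollary \ref{cor:opt}, and $\rho=I/d$. Since $\rhoMLE$ lies in every graded region, Theorem \ref{thm:size} shows that $Nh(\rho,\rhoMLE)^2$ is bounded in probability. By Theorem \ref{thm:cover}, so is $\lambda(\rho)$. Now let $\sigma=\mathrm{diag}(1+x,1-x,1,\dots,1)/d$, with $x^2=(\log N)/(8N)$. The two states commute, so classical data processing gives
$$\E\left[\cL(\rho)/\cL(\sigma)\,|\,\rho\right]\leq(\Tr\,\rho^2\sigma^{-1})^N\leq(1+2x^2)^N\leq N^{1/4}.$$
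Thus $\lambda(\sigma)<\log N$ with probability tending to 1. The LR region then contains a state at infidelity at least $(\log N)/(8d^2N)$ from $\rho$. On the same data, the graded region extends only to infidelity $O(1/N)$.

\section{Adaptive measurements}

The worst case found above is a collective measurement. In an \emph{adaptive} protocol, the copies are measured one at a time, each setting may depend on earlier outcomes, and all settings and outcomes are recorded. Every effect then \emph{factorizes}: $E_D=E_1\otimes\cdots\otimes E_N$, with positive factors that depend on $D$. Let $\lambda_\alpha^{\mathrm{ad}}$ be defined like $\lambda^*_\alpha$, but for adaptive protocols only.

\begin{theorem}\label{thm:adaptive}
(a) If all effects factorize, then for all $\rho$ and all $\lambda\geq0$,
$$F(\lambda|\rho)\leq C_d\sqrt{1+\lambda}\;N^{(d^2-2)/2}e^{-\lambda/2}.$$
(b) For each $d\geq2$ and $\gamma>0$ there is a constant $C$ with the following property. For all large $N$, some adaptive protocol applied to $\rho=I/d$ gives
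$$\lambda(\rho)\geq(d^2-2)\log N+\log\log N-C$$
with probability at least $1-4\gamma$.

Consequently, for fixed $d$ and $\alpha$, $\ \lambda_\alpha^{\mathrm{ad}}=(d^2-2)\log N+\log\log N+O(1)$.
\end{theorem}

The last statement follows from (a), and from (b) with $4\gamma<\alpha$. One of the $k$ dimensions drops out because a factorizing likelihood is log-concave, and so cannot be sharply peaked along the ray from $\rho$ to $\rhoMLE$ unless $\lambda(\rho)$ is large. Getting the $\log\log N$ term right requires the following quantitative version.

\begin{lemma}\label{lem:ray}
Let $g(s)=\prod_i(1+sz_i)$ with all $z_i\geq-1$. Suppose that its maximum over $[0,1]$ is $e^t$, attained at $\hat s>0$. Then
$$\int_{\hat s/2}^{\hat s}\frac{g(s)\,\dd s}{s\sqrt{1-s}}\geq\frac{e^t}{5\sqrt{1+t}}.$$
\end{lemma}

\begin{proof}
Put $a=1+t\geq1$ and $\eta=\frac12\max\{1/a,\sqrt{(1-\hat s)/a}\}\leq\frac12$. We claim that $\log g((1-x)\hat s)\geq t-\frac12$ for $0\leq x\leq\eta$. If $\eta=1/(2a)$, this follows from the concavity of $\log g$ and from $g(0)=1$.

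Otherwise $\hat s<1$, so $g'(\hat s)=0$. The numbers $u_i=\hat sz_i/(1+\hat sz_i)$ therefore sum to zero, and they satisfy $0<1-u_i\leq1/(1-\hat s)$. Hence
$$t=\sum_i\left[-\log(1-u_i)-u_i\right]=\sum_i\int_0^{u_i}\frac{y\,\dd y}{1-y}\geq\frac{1-\hat s}{2}\sum_iu_i^2.$$
Using $\log(1-y)\geq-y-y^2$ for $y\leq\frac12$, we obtain
$$\log g((1-x)\hat s)=t+\sum_i\log(1-xu_i)\geq t-\frac{2\eta^2t}{1-\hat s}\geq t-\frac12,$$
which proves the claim. On the interval $[(1-\eta)\hat s,\hat s]$ we have $1-s\leq(1-\hat s)+\eta\leq6a\eta^2$ and $\int\dd s/s\geq\eta$. This interval alone contributes at least $e^t/\sqrt{6ea}$ to the integral.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:adaptive}(a)]
For $0\leq s\leq1$, define
$$Y_s=\sum_{A\subseteq\{1,\dots,N\}}s^{|A|}(1-s)^{N-|A|}\,X'_{|A|}\otimes\rho^{\otimes(N-|A|)},$$
where $X'_{|A|}$ acts on the copies in $A$. Expanding the tensor power and applying Lemma \ref{lem:global} shows that $((1-s)\rho+s\tau)^{\otimes N}\leq Y_s$ for every singular state $\tau$. Since $k\geq3$, that lemma also gives $\Tr X'_j\leq C_d(N+1)^{(k-3)/2}(1+j)$ for $j\leq N$. So $\Tr Y_s\leq C_d(N+1)^{(k-3)/2}(1+sN)$. Now let
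$$Y=\left(\rho+\frac{2I}{N}\right)^{\otimes N}+\int_{1/N}^1\frac{Y_s\,\dd s}{s\sqrt{1-s}}.$$
The first term has trace at most $e^{2d}$, and $1+sN\leq2sN$ in the second. Thus $\Tr Y\leq C_dN^{(k-1)/2}$.

Take data with $\cL(\rho)>0$, and put $t=\lambda(\rho)/2$. We claim that
\begin{equation}
\Tr(E_DY)\geq\cL(\rho)\,\frac{e^t}{5\sqrt{1+t}}. \label{eq:Y}
\end{equation}
This is clear if $t=0$. Otherwise, extend the ray from $\rho$ through $\rhoMLE$ to the last state $\tau$ on it, which is singular. Then $\rhoMLE=(1-\hat s)\rho+\hat s\tau$ with $0<\hat s\leq1$. If $\hat s<2/N$, then $\rhoMLE\leq\rho+2I/N$, and the first term of $Y$ gives Eq.~\ref{eq:Y}. If $\hat s\geq2/N$, the second term gives it, by Lemma \ref{lem:ray} applied to
$$g(s)=\frac{\cL((1-s)\rho+s\tau)}{\cL(\rho)},\qquad z_i=\frac{\Tr(E_i\tau)}{\Tr(E_i\rho)}-1.$$
Since $e^t/\sqrt{1+t}$ is increasing, Eq.~\ref{eq:markov} with $q(D)=\Tr(E_DY)$ finishes the proof.
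\end{proof}

For the converse, we always measure an observable on which the running estimate and $\rho$ make the same prediction. No outcome can then count against that estimate, while every outcome lets it be improved slightly.

\begin{proof}[Proof of Theorem \ref{thm:adaptive}(b)]
Constants may depend on $d$ and $\gamma$, and $N$ is assumed large. We may take $\gamma<1/4$.

\emph{The protocol.} Identify traceless Hermitian matrices with vectors in $\mathbb{R}^k$, using $\langle A,\theta\rangle=\Tr(A\theta)$. If $|\theta|\leq1/d$, then $I/d+\theta$ is a state. If $|A|\leq1$, then $\{(I+\xi A)/2\}_{\xi=\pm1}$ is a POVM, and in that state the outcome $\xi$ has probability $(1+\xi\langle A,\theta\rangle)/2$. Let $v=kd^2/\gamma$ and $\eta=(\log N)^{-2}$. After $j$ such measurements, define a $k\times k$ matrix, two vectors and a number by
$$V_j=vI+\sum_{i\leq j}A_iA_i^T,\qquad\Sigma_j=\sum_{i\leq j}\xi_iA_i,\qquad\theta_j=V_j^{-1}\Sigma_j,\qquad Q_j=\langle\Sigma_j,\theta_j\rangle.$$
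At step $j$, let $e_j$ be a unit vector parallel to $\theta_{j-1}$ (a fixed unit vector if $\theta_{j-1}=0$). Draw $\hat A_j$ uniformly from an orthonormal basis of $e_j^\perp$. Let $A_j$ be the largest multiple of $\hat A_j$, with coefficient in $(0,1]$, for which
$$\ell_j\equiv A_j^TV_{j-1}^{-1}A_j\leq\eta.$$
The random draws cancel from all likelihood ratios. When $\rho=I/d$, each $\xi_j$ is a fair sign, independent of $A_j$ and of the past.

\emph{Identities that hold for all data.} The Sherman--Morrison formula gives $V_j^{-1}A_j=V_{j-1}^{-1}A_j/(1+\ell_j)$ and
\begin{equation}
V_j^{-1}A_jA_j^TV_j^{-1}\leq V_{j-1}^{-1}-V_j^{-1}. \label{eq:telescope}
\end{equation}
Because $\langle A_j,\theta_{j-1}\rangle=0$, we get
\begin{equation}
\theta_j=\theta_{j-1}+\xi_jV_j^{-1}A_j,\qquad Q_j=Q_{j-1}+\frac{\ell_j}{1+\ell_j}. \label{eq:update}
\end{equation}
Let $\Gamma=\log\det(V_N/v)=\sum_j\log(1+\ell_j)$. Then $\Gamma\leq k\log(N+1)$ and $\sum_j\ell_j\leq2\Gamma$. Every step with $A_j\neq\hat A_j$ has $\ell_j=\eta$, so there are only $O(\log^3N)$ such steps. Also,
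\begin{equation}
Q_N\geq(1-\eta)\Gamma\geq\Gamma-1. \label{eq:QG}
\end{equation}

\emph{Four moment bounds.} By Eq.~\ref{eq:update}, $\theta_j$ is a martingale. Summing the trace of Eq.~\ref{eq:telescope} gives $\E|\theta_N|^2\leq k/v$. Orthogonality of martingale increments also gives $\E|\Sigma_N|^2\leq N$ and $\E|\Xi|^2\leq N$, where
$$\Xi=\sum_j\left(\hat A_j\hat A_j^T-\frac{I-e_je_j^T}{k-1}\right).$$
For the fourth bound, fix $i$ and condition on everything up to the choice of $A_i$. Since $\langle A_i,\theta_{i-1}\rangle=0$,
$$\langle A_i,\theta_N\rangle=\sum_{j\geq i}\xi_jb_j,\qquad b_j=A_i^TV_j^{-1}A_j.$$
Each $b_j$ is determined before $\xi_j$ is observed, and $\sum_{j\geq i}b_j^2\leq\ell_i$ by Eq.~\ref{eq:telescope}. For real $y$, the partial products of $\exp(y\xi_jb_j-y^2b_j^2/2)$ form a supermartingale. So the conditional probability that $|\langle A_i,\theta_N\rangle|>x$ is at most $2e^{-x^2/(2\ell_i)}$, and the conditional third absolute moment is at most $8\ell_i^{3/2}$. Hence
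$$\E\sum_i|\langle A_i,\theta_N\rangle|^3\leq8\sqrt\eta\;\E\sum_i\ell_i\leq32k.$$
By Markov's inequality, with probability at least $1-4\gamma$ we have all of
\begin{equation}
|\theta_N|\leq\frac1d,\qquad|\Sigma_N|^2\leq\frac N\gamma,\qquad|\Xi|^2\leq\frac N\gamma,\qquad\sum_i|\langle A_i,\theta_N\rangle|^3\leq\frac{32k}{\gamma}. \label{eq:good}
\end{equation}
From now on we assume Eq.~\ref{eq:good}.

\emph{The determinant.} Let $\mu_1\leq\dots\leq\mu_k$ be the eigenvalues of $V_N$. The positive matrix $\sum_je_je_j^T$ has trace $N$, so at most one of its eigenvalues exceeds $N/2$. Accounting for $\Xi$ and for the steps with $A_j\neq\hat A_j$, Weyl's inequality gives
$$\mu_2\geq\frac{N}{2(k-1)}-\sqrt{N/\gamma}-O(\log^3N)\geq\frac{N}{2k}.$$
By Eq.~\ref{eq:QG},
\begin{equation}
Q_N\geq(k-1)\log N+\log\mu_1-O(1). \label{eq:boot}
\end{equation}
On the other hand, expanding in the eigenbasis of $V_N$ gives
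$$Q_N\leq\mu_1|\theta_N|^2+|\Sigma_N|^2/\mu_2\leq\mu_1+2k/\gamma.$$
Since $\mu_1\geq v\geq1$ and $k-1\geq2$, these two bounds force $\mu_1\geq\log N$. Substituting back into Eq.~\ref{eq:boot} yields $Q_N\geq(k-1)\log N+\log\log N-O(1)$.

\emph{The likelihood.} By Eq.~\ref{eq:good}, $I/d+\theta_N$ is a state, and $|\langle A_i,\theta_N\rangle|\leq\frac12$ for all $i$. For $|x|\leq\frac12$ we have $\log(1+x)\geq x-x^2/2-|x|^3$. Therefore
$$\lambda(\rho)\geq2\sum_i\log\left(1+\xi_i\langle A_i,\theta_N\rangle\right)\geq2Q_N-\theta_N^T(V_N-vI)\theta_N-\frac{64k}{\gamma}\geq Q_N-\frac{64k}{\gamma}.$$
As $k-1=d^2-2$, this is the claim.
\end{proof}

\section{Discussion}

These results suggest three rules for analyzing tomographic data.
\begin{enumerate}
\item If a constant threshold is wanted and nothing is assumed about the measurement, use $2\log(S_N/\epsilon)$. There is essentially no room to lower it.
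\item Do not apply the $\chi^2$ threshold to adaptive data without an argument specific to the protocol. Every threshold independent of $N$ has worst-case coverage tending to zero, even for a qubit.
\item When $N$ is large, use the graded region. Its threshold never exceeds that of rule 1 by more than $2\log2$, and near $\rhoMLE$ it stays bounded as $N$ grows.
\end{enumerate}

The closest earlier constructions are those of Blume-Kohout \cite{BK} and of Christandl and Renner \cite{CR}. The latter enlarge a Bayesian credible region by a purified distance whose square is $\frac2N[\log(2/\epsilon)+2\log\binom{2N+k}{k}]$. So their regions include a $\log N$ by construction, whatever the data. Other rigorous regions, such as polytopes \cite{Wang} and least-squares balls \cite{Guta}, are built for repeated independent measurements (see Ref.~\cite{Almeida} for a comparison). The confidence sequences of Ref.~\cite{Cumitini} allow sequential single-copy measurements, and their size is studied there numerically. The optimal rate for \emph{point} estimation, and the measurement used in Corollary \ref{cor:opt}, are due to Pelecanos, Spilecki, Tang and Wright \cite{PSTW}. A ball around their estimate is an optimal region for that one measurement. To my knowledge, Definition \ref{def:graded} is the first rule that uses only the likelihood, is valid for every measurement, and attains this rate.

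Several ingredients are borrowed. Equation \ref{eq:markov} underlies Robbins' method of mixtures \cite{Robbins}. The number $S_N$ is a quantum version of Shtarkov's sum \cite{Shtarkov}, and weighting the competing parameters is familiar from ``luckiness'' in universal coding \cite{Grunwald}. Lemma \ref{lem:local} adapts the standard mean value estimate for Fock spaces \cite{Zhu}, and plays the role of a fidelity-weighted de Finetti reduction \cite{LW}.

The exponent $(d^2-1)/2$ is also not new. It governs universal quantum coding \cite{KS,Hayashi10}, and it appears in the de Finetti-type bounds of Matsuura \emph{et al.}~\cite{Matsuura}. The upper half of Theorem \ref{thm:exact} uses the same Schur--Weyl reasoning. The contribution here is the converse, which shows that an actual LR region can fail this often, and which fixes the prefactor to within 2 at every sample size.

The idea of probing directions orthogonal to a running least-squares estimate comes from lower bounds for adaptive linear regression, by Lattimore \cite{Lattimore} in continuous time and by Chen, Qian, Rakhlin and Zhivotovskiy \cite{Chen} in discrete time. Theorem \ref{thm:adaptive} carries it over to the exact likelihood on the set of quantum states, and matches it with an upper bound up to an additive constant. In a related classical problem, the worst-case LR quantile for logistic regression was recently found up to constant factors \cite{Chardon}. Bounds independent of $N$ are known for multinomial data \cite{Agrawal} and for one-parameter mixtures with independent observations \cite{Ming}, and Ref.~\cite{BK} announces one for standard tomography. I have not used or examined that announced bound, but Theorem \ref{thm:adaptive} shows that nothing of its kind extends to adaptive protocols.

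Some limitations remain. The measurements in the lower bounds of Theorems \ref{thm:exact} and \ref{thm:adaptive} are designed to be bad, and a particular experiment may admit a much smaller threshold. The numerical constants in Theorem \ref{thm:size} are not optimized, and the additive constant in Theorem \ref{thm:adaptive} is not determined. Finally, graded regions come with no guarantee of convexity. Taking the convex hull restores it without harming coverage or Corollary \ref{cor:opt}, since balls in purified distance are convex, but I do not know how to compute that hull efficiently.

\end{document}
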